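# A Sharp Error Floor for Conditional Asset Pricing with Independent Firm-Level Deviations from a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the exact manifold assumption behind the conditional asset pricing transformer of Fu, Kong, Li and Mao (2026) can be relaxed. The $N\times P$ characteristic matrix is a bounded-rank state on a $d$-dimensional manifold plus firm-level deviations. The deviations are independent across firms and follow an arbitrary centered law on the ball of radius $\sqrt P$. Let $P\rho^2$ be the largest variance of a 1-Lipschitz function under that law. Suppose that $N$ is large, the sample length $T$ is at most polynomial in $N$, and $N\rho^2\ge\log(PT)$. For normalized $\beta$-Hölder pricing functions, $\beta\le1$, the minimax squared error per firm is then of order $T^{-2\beta/(2\beta+d)}+\rho^{2\beta}$, up to a logarithmic factor in the first term only. Deviations with the same length and covariance can give floors of order $P^{-\beta}$, $P^{-\beta/2}$, or one. The main tool is a new variance inequality for vector-valued Lipschitz maps of independent rows, which requires no Poincaré inequality.

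**Keywords:** Asset pricing; Manifold hypothesis; Minimax lower bounds; Concentration of measure.

## 1. Introduction

Since Ross (1976), factor models have organized expected returns into a reward for common risk and a pricing error. Modern conditional models let both depend on firm characteristics, either linearly (Kelly et al., 2019) or through neural networks (Gu et al., 2021; Fan et al., 2022). Fu et al. (2026) let each firm's expected return depend on the characteristics of all firms. Their conditional asset pricing transformer, CAP-T, learns a Hölder map from an $N\times P$ matrix to $N$ expected returns. For fixed dimensions, its first stage has squared error $T^{-2\beta/(2\beta+d)}$ up to logarithms, provided that the matrix lies exactly on a $d$-dimensional manifold of bounded-rank matrices.

However, this condition leaves little room for firms to move independently. A single independent continuous coordinate per firm already forces $d\ge N$. Fu et al. suggest that their condition could be extended to a small neighborhood of the manifold. Existing results of that kind require the neighborhood to shrink (Jiao et al., 2023), or assume that the target is constant in directions normal to the manifold (Cloninger and Klock, 2021; Shen et al., 2025). Firm-specific variation need not be small, and it may be priced.

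Concentration of measure offers another route. A scalar Lipschitz function of a well-concentrated input is nearly constant, a fact exploited in learning theory by Bubeck and Sellke (2023). Two features of the pricing problem complicate this argument. There are as many outputs as independent rows. In addition, a firm's characteristics may be discrete and strongly dependent, so that no Poincaré inequality holds. The product-space bounds of Gromov (1999), Ozawa and Shioya (2015), and Feng (2026) dispense with that inequality, but concern scalar functions and use the diameter or further properties of the row law.

In this work, we show that one number determines the cost of leaving the manifold. It is the *spread constant* of a single row, the largest variance of a scalar 1-Lipschitz function (Alon et al., 1998). There are three contributions.

First, we prove that a 1-Lipschitz map from $N$ independent, identically distributed rows to $\mathbb R^n$ has variance at most $805(n+N)$ times the spread constant. This holds for every row law with finite second moment. The factor $n+N$ is optimal up to a constant, whereas the Efron–Stein inequality gives $nN$. To our knowledge, the inequality is new. Its proof borrows from Arora et al. (2009) and Naor et al. (2005) the idea of chaining short moves along a Gaussian direction.

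Second, we prove a lower bound for every estimator of conditional mispricing, including CAP-T. Write the spread constant as $P\rho^2$. For rows of length at most $\sqrt P$, large $N$, polynomial $T$, and $N\rho^2\ge1$, the worst-case error per firm over the normalized Hölder class is at least a constant times $\rho^{2\beta}$. The bound holds with known, constant loadings, so it is separate from the local PCA error in Fu et al. The Gaussian-prior argument follows Micchelli and Wahba (1981). Polynomial degree plays a role similar to its role in Ghorbani et al. (2021).

Third, we show that rank truncation followed by local averaging attains this floor when $N\rho^2\ge\log(PT)$. The estimator does not know the manifold, and the analysis allows geometric mixing and changing marginals.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

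## 2. The Model and Methodology

### 2.1 Conditional Factor Model

Let $X_t\in\mathbb R^{N\times P}$ contain the characteristics observed before the excess returns $y_t\in\mathbb R^N$. Apart from this shift of the time index, the model is that of Fu et al.:

$$
y_t=g_\alpha(X_t)+g_{\rm risk}(X_t)+\nu_t,\qquad \nu_t=B(X_t)\zeta_t+u_t,\qquad t=1,\dots,T.
$$

Here $B$ is the loading matrix, $g_{\rm risk}=B\lambda$ is risk compensation, and mispricing satisfies $B^\top g_\alpha=0$. The conditional mean is $f=g_\alpha+g_{\rm risk}$.

We write $|\cdot|$ for Euclidean and Frobenius norms. The root mean square norms of return vectors and characteristic matrices are

$$
\|y\|=|y|/\sqrt N,\qquad \|X\|=|X|/\sqrt{NP}.
$$

Let $\bar Q_T$ be the average of the marginal laws of $X_1,\dots,X_T$. The error per firm is

$$
\ell(\hat f,f)=\int\|\hat f-f\|^2\,d\bar Q_T .
$$

This is the squared $L^2(\bar Q_T)$ error of Fu et al., divided by $N$.

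### 2.2 Firm-Level Deviations

We replace exact manifold support by

$$
X_t=Z_t+E_t.
$$

The unobserved market state $Z_t$ lies on a manifold. The rows of $E_t$ are independent with a common law $\mu$ on $\mathbb R^P$. Define the spread constant and the *effective radius* by

$$
s(\mu)^2=\sup\{\operatorname{Var}_\mu\phi:\ \phi:\mathbb R^P\to\mathbb R\text{ is 1-Lipschitz}\},\qquad \rho=s(\mu)/\sqrt P .
$$

The spread constant lies between the largest eigenvalue and the trace of the covariance matrix of $\mu$. Hence $\rho^2\le\mathbb E\|E_t\|^2$, and the gap can be a factor of $P$.

### 2.3 The Estimation Algorithm

The inputs are a rank $r$ and a bandwidth $h$.

**S1. Estimate the market state.** For any $X$, let $\hat Z(X)$ be its singular value decomposition truncated at rank $r$.

**S2. Select comparable dates.** Set $S(X)=\{t\le T:\|\hat Z(X_t)-\hat Z(X)\|\le4h\}$.

**S3. Average the returns.** Let $\hat f(X)$ be the average of $y_t$ over $S(X)$, projected onto $\{y:\|y\|\le1\}$. Set $\hat f(X)=0$ if $S(X)$ is empty.

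## 3. Theory

Fix $\beta\in(0,1]$, integers $d,r\ge1$, and $C_0\ge2$. Throughout, $T\ge3$. Constants $c,C>0$ depend only on $(\beta,d,r,C_0)$, and on the exponent $A$ where it appears.

**Assumption 1 (Market State and Deviations).**

(i) Each $Z_t$ lies in a compact set $\mathcal M$ of matrices of rank at most $r$. Some probability measure on $\mathcal M$ gives mass between $h^d/C_0$ and $C_0h^d$ to every $\|\cdot\|$-ball of radius $h\le1$ centered in $\mathcal M$.

(ii) At each date, $E_t$ is independent of $Z_t$ and has independent rows with law $\mu$. This law is centered and supported in $\{|e|\le\sqrt P\}$.

Normalized volume satisfies (i) on a compact $d$-dimensional manifold with reach bounded below and volume bounded above. The law of $Z_t$ need not be related to that measure. Part (ii) allows arbitrary dependence within a row. Its bound holds whenever the entries lie in $[-1,1]$.

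**Assumption 2 (Hölder Pricing Components).** For some $H\ge1$ and all $X,X'\in\mathbb R^{N\times P}$,

$$
\|g_\alpha(X)-g_\alpha(X')\|+\|g_{\rm risk}(X)-g_{\rm risk}(X')\|\le H\|X-X'\|^\beta,
$$

and $\|g_\alpha(X)\|+\|g_{\rm risk}(X)\|\le1$.

This extends Assumption 2 of Fu et al. off the manifold, with $R=\sqrt N$ and $H_f=H\sqrt N(NP)^{-\beta/2}$. We call $H=1$ the normalized class. We track $H$ explicitly, so it may grow with the dimensions.

**Assumption 3 (Dependence and Innovations).** The $\beta$-mixing coefficient of $(X_t)$ at lag $k$ is at most $C_0e^{-k/C_0}$. Given $X_1,\dots,X_t$ and $y_1,\dots,y_{t-1}$, the innovation $\nu_t$ has mean zero and $\|\nu_t\|^2$ has mean at most $C_0$.

For given $(\mathcal M,\mu,H)$, let $\mathcal P$ be the set of economies satisfying these assumptions. Define

$$
\mathfrak R=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\,\ell(\hat f,f),\qquad
h_T=(H^2T)^{-1/(2\beta+d)},\qquad
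\bar\rho^2=\rho^2+\frac{\log(PT)}N .
$$

The infimum allows estimators that know $\mathcal M$ and $\mu$.

### 3.1 Concentration of Pricing Functions

**Theorem 1 (Variance of Vector-Valued Maps).** *Let $E$ have $N$ independent rows with a common law $\mu$ that has finite second moment. If $F:\mathbb R^{N\times P}\to\mathbb R^n$ satisfies $|F(X)-F(X')|\le|X-X'|$, then*

$$
\mathbb E|F(E)-\mathbb EF(E)|^2\le805\,(n+N)\,s(\mu)^2 .
$$

Both terms are needed. For standard Gaussian rows, $s(\mu)=1$ and a projection onto $n\le NP$ entries has variance $n$. For Bernoulli$(1/N)$ rows, $s(\mu)^2\le1/N$ while the variance of the scalar $|E|$ stays bounded away from zero.

When $n=N$, applying an extremal $\phi$ to each row separately gives variance $Ns(\mu)^2$. Thus, at a given Lipschitz constant, interactions among firms can increase the effect of the deviations by at most an absolute factor.

For comparison, a Poincaré inequality with constant $C_{\rm P}$ gives the bound $nC_{\rm P}$. This constant is comparable to $s(\mu)^2$ for log-concave laws (Milman, 2009). It is infinite for every nondegenerate law with finite support.

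**Corollary 2 (Approximation by a Function of the Market State).** *Under Assumptions 1 and 2, $\bar f(z)=\mathbb Ef(z+E)$ satisfies*

$$
\sup_z\ \mathbb E\|f(z+E)-\bar f(z)\|^2\le43^2H^2\rho^{2\beta}.
$$

### 3.2 Statistical Error Bounds

**Theorem 3 (Upper Bound).** *Under Assumptions 1–3, choose*

$$
h=\max\{h_T(\log T)^{1/(2\beta+d)},\ 7\sqrt r\,\bar\rho\}.
$$

*The estimator in S1–S3 satisfies $\mathbb E\,\ell(\hat f,f)\le C\min\{1,H^2h^{2\beta}\}$.*

If the loadings are known, projecting $\hat f$ gives the same bound for each pricing component. The next theorem shows that the term in $\rho$ is necessary for each individual law $\mu$.

**Theorem 4 (Error Floor for Conditional Mispricing).** *For every $A\ge1$ there are $c_A>0$ and $N_A$ with the following property. Let $(\mathcal M,\mu)$ satisfy Assumption 1, and suppose that $N\ge N_A$, $T\le N^A$, and $N\rho^2\ge1$. Then*

$$
\inf_{\hat g}\sup_{\mathcal P}\mathbb E\,\ell(\hat g,g_\alpha)\ge c_A\min\{1,H^2\rho^{2\beta}\}.
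$$

*The supremum may be restricted to economies with independent, identically distributed states, one factor with $B\equiv\mathbf 1$ and $\lambda\equiv0$, and standard normal $\zeta_t$ and $u_t$.*

These economies satisfy Assumptions 3–5 of Fu et al., and in them $f=g_\alpha$. Since the states are independent over time, the bound also applies to the reducible forecast error in their Corollary 5, divided by $N$. Some restriction on $T$ is necessary, because consistent estimation is possible when $N$ and $P$ are fixed.

**Theorem 5 (Minimax Rate).** *Under the conditions of Theorem 4, suppose also that $N\rho^2\ge\log(PT)$. Then*

$$
c\min\{1,H^2(h_T+\rho)^{2\beta}\}\le\mathfrak R\le C\min\Big\{1,H^2\big(h_T(\log T)^{1/(2\beta+d)}+\rho\big)^{2\beta}\Big\}.
$$

*In particular, for $H=1$,*

$$
c\big\{T^{-2\beta/(2\beta+d)}+\rho^{2\beta}\big\}\le\mathfrak R\le C\big\{(\log T/T)^{2\beta/(2\beta+d)}+\rho^{2\beta}\big\}.
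$$

In this range and for $H=1$, the exact-manifold rate survives if and only if $\rho\lesssim T^{-1/(2\beta+d)}$, with both statements understood up to logarithms. The deviations themselves need not be small.

## 4. Examples

Every law below is supported on the sphere of radius $\sqrt P$, so $\|E_t\|=1$. A bound based only on the length of the deviations is therefore of constant order in every case.

**Corollary 6 (Floors for Deviations of Equal Length).** *Let $H=1$, $P\ge2$, $T\le N^A$, and $N\ge\max\{N_A,P\log(PT)\}$. Theorem 5 applies to the following uniform laws, with the stated orders.*

| Support of $\mu$ | Covariance | $s(\mu)^2$ | Floor $\rho^{2\beta}$ |
|---|---|---|---|
| (a) The whole sphere | $I_P$ | $1$ | $P^{-\beta}$ |
| (b) $\{-1,1\}^P$ | $I_P$ | $\sqrt P$ | $P^{-\beta/2}$ |
| (c) An orthogonal basis and its negatives | $I_P$ | $P$ | $1$ |
| (d) The sphere in a $q$-dimensional subspace, $q\ge2$ | rank $q$ | $P/q$ | $q^{-\beta}$ |

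Cases (a)–(c) show that second moments cannot determine the floor. When the basis in (c) comes from a Hadamard matrix, (b) and (c) even have the same bivariate marginals.

In case (d), the observed matrix has rank at most $r+q$, and the floor grows as $q$ falls. Low rank helps when it describes the common state. For deviations of a given length, low rank is harmful, because fewer directions are available for averaging.

## 5. Conclusion

For bounded deviations that are independent across firms, and in the range of Theorem 5, the cost of leaving the manifold is determined up to constants by the spread constant of one row. This replaces the requirement of a small neighborhood by a requirement on the effective radius.

Several questions remain. The upper bound is proved for S1–S3, and we do not show that a trained transformer attains it. The functions in the lower bound are not permutation equivariant, which is permitted by the smoothness assumption of Fu et al. We also leave open the logarithm in the first term and the decay of the floor for superpolynomial $T$.

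## Appendix A. Proofs of Theorem 1 and Corollary 2

Write $s=s(\mu)$, and let $\gamma$ be the standard normal law on $\mathbb R^n$. Both sides of Theorem 1 are continuous in $\mu$ for the quadratic Wasserstein distance. We may therefore assume that $\mu$ has finite support.

We construct a stationary Markov chain that moves $F$ far in a random direction while moving the rows only a little. The Lipschitz condition then limits the variance. Two lemmas supply the elementary move.

**Lemma A.1.** *If $\mu'\le2\mu$ is a probability measure, there is a coupling $a\sim\mu$, $b\sim\mu'$ with $\mathbb E|a-b|^2\le8s^2$.*

*Proof.* Let $\mu(D)>0$ and $\delta=\operatorname{dist}(\cdot,D)$. Since $\delta$ vanishes on $D$, Cauchy–Schwarz gives $(\int\delta\,d\mu)^2\le(1-\mu(D))\int\delta^2d\mu$. As $\delta$ is 1-Lipschitz,

$$
\int\operatorname{dist}(\cdot,D)^2\,d\mu\le s^2/\mu(D).\tag{1}
$$

Take an optimal coupling. Linear programming duality gives functions $\psi$ and $\phi$ on the two supports with $\phi(b)-\psi(a)\le|a-b|^2$, and with equality almost surely under the coupling. Shift both so that zero is a $\mu$-median of $\psi$.

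Put $D=\{\psi\le0\}$ and $D'=\{\phi\ge0\}$. Then $\mu(D)\ge1/2$. Since $\phi(b)\ge\psi(a)$ almost surely, $\mu'(D')\ge1/2$, and so $\mu(D')\ge1/4$.

The dual constraints give $\phi\le\operatorname{dist}(\cdot,D)^2$ and $-\psi\le\operatorname{dist}(\cdot,D')^2$. By (1), the optimal cost is

$$
\int\phi\,d\mu'-\int\psi\,d\mu\le2\cdot2s^2+4s^2 .\qquad\square
$$

For a map $g$ from the support of $\mu$ to $\mathbb R^n$, define

$$
\kappa=\iint|g(a)-g(b)|\,d\mu(a)\,d\mu(b),\qquad
v(a,b)=\frac{g(a)-g(b)}{|g(a)-g(b)|},\qquad
\bar v(a)=\int v(a,b)\,d\mu(b),
$$

with $0/0=0$. Note that $|\bar v|\le1$, and that $\int\bar v\,d\mu=0$ by antisymmetry.

**Lemma A.2.** *There is a random vector $(a,\eta,a',\eta',m,\varepsilon)$ such that:*

1. *$(a,\eta)$ and $(a',\eta')$ both have law $\mu\otimes\gamma$, and $\eta'=\eta-m+\varepsilon$;*
2. *$\mathbb E[\varepsilon\mid a,\eta,a']=0$ and $\mathbb E|\varepsilon|^2\le1/2$;*
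3. *$\mathbb E|a-a'|^2\le8s^2$;*
4. *$\mathbb E[m\mid a',\eta']=\bar v(a')/\sqrt\pi$;*
5. *$\mathbb E\langle\eta,g(a')-g(a)\rangle=\kappa/(2\sqrt\pi)$.*

*Proof.* Start with independent $a',b\sim\mu$, $\eta\sim\gamma$, and $G\sim N(0,1)$. Put

$$
v=v(a',b),\qquad o=\frac{\langle\eta,v\rangle+G}{\sqrt{1+|v|^2}},\qquad m=\frac{o\,v}{\sqrt2}.
$$

Given $(a',b)$, the variable $o$ is standard normal, and $\eta-m\sim N(0,I-vv^\top/2)$ is independent of $o$.

Now condition on $o>0$. This changes neither the law of $(a',b)$ nor the law of $\eta-m$ given $(a',b,o)$. The variable $o$ remains independent of $(a',b)$ and has mean $\sqrt{2/\pi}$.

Before conditioning, the symmetry $(a',b,G)\mapsto(b,a',-G)$ shows that $\mathbb P(o>0\mid\eta)=1/2$. After conditioning, therefore, $\eta$ still has law $\gamma$, and the law of $a'$ given $\eta$ is at most $2\mu$.

Using Lemma A.1, draw $a$ given $(\eta,a')$ so that $a$ has law $\mu$ given $\eta$ and property 3 holds. Choosing the optimal coupling matrix of least norm makes this measurable in $\eta$.

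Finally, let $\varepsilon=G'v/\sqrt2$ for a new standard normal $G'$, and set $\eta'=\eta-m+\varepsilon$. Then $\eta'$ has law $\gamma$ given $(a',b,o)$. Properties 1, 2, and 4 follow. For property 5, $\mathbb E\langle\eta,g(a)\rangle=0$, while antisymmetry gives

$$
\mathbb E\langle\eta,g(a')\rangle=\mathbb E\langle m,g(a')\rangle=\frac{\mathbb E\langle v,g(a')-g(b)\rangle}{2\sqrt\pi}=\frac{\kappa}{2\sqrt\pi}.\qquad\square
$$

**Proof of Theorem 1.**

*Step 1: Martingale decomposition.* Let $x=(x_1,\dots,x_N)\sim\mu^{\otimes N}$ and

$$
D_i(x_{<i},x_i)=\mathbb E[F\mid x_{\le i}]-\mathbb E[F\mid x_{<i}].
$$

For fixed $x_{<i}$, the map $g=D_i(x_{<i},\cdot)$ is centered and 1-Lipschitz. Let $\kappa_i(x_{<i})$ and $\bar v_i(x_{\le i})$ be its associated quantities. Since $\int|g|\,d\mu\le\kappa_i$ and $\operatorname{Var}_\mu|g|\le s^2$,

$$
\mathbb E|F-\mathbb EF|^2=\sum_i\mathbb E|D_i|^2\le V+Ns^2,\qquad V=\sum_i\mathbb E\kappa_i^2 .\tag{2}
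$$

We may assume $V>0$. The weights $w_i=\kappa_i\sqrt{N/V}$ satisfy

$$
\sum_i\mathbb Ew_i^2=N,\qquad\sum_i\mathbb Ew_i\le N,\qquad\sum_i\mathbb Ew_i\kappa_i=\sqrt{NV}.
$$

*Step 2: A stationary chain.* Choose an integer $L\ge\max_x\sum_iw_i$. Start from $(x^0,\eta^0)\sim\Lambda=\mu^{\otimes N}\otimes\gamma$.

At a state $(x,\eta)$, select row $i$ with probability $w_i(x_{<i})/L$. Apply Lemma A.2 to $g=D_i(x_{<i},\cdot)$, and draw $(a',\eta',m,\varepsilon)$ from its conditional law given $a=x_i$ and the current $\eta$. Replace $(x_i,\eta)$ by $(a',\eta')$. If no row is selected, keep the state and set $m=\varepsilon=0$.

The probability of selecting $i$ depends only on $x_{<i}$. Given this selection and $x_{<i}$, the six variables therefore have the law in Lemma A.2, and $x_{>i}$ is independent of them with its product law.

On the event that $i$ is selected, the old and new states thus both have sub-probability law $(w_i/L)\Lambda$. It follows that the chain is stationary. Moreover, given the new state, row $i$ was selected with probability $w_i/L$.

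Run the chain for $L$ steps, indexed by superscripts, and write $F^l=F(x^l)$.

*Step 3: Three estimates.* Integrating out $x_{>i}$ and using property 5 gives

$$
\sum_{l=1}^L\mathbb E\langle\eta^{l-1},F^l-F^{l-1}\rangle=\frac{\sqrt{NV}}{2\sqrt\pi}.\tag{3}
$$

Property 4 and Step 2 give

$$
\bar m^l:=\mathbb E[m^l\mid x^l,\eta^l]=\frac1{L\sqrt\pi}\sum_iw_i(x^l_{<i})\,\bar v_i(x^l_{\le i}).
$$

The summands are martingale differences under $\mu^{\otimes N}$. Hence

$$
\mathbb E|\bar m^l|^2\le N/(\pi L^2).\tag{4}
$$

Next, let $\delta_i^l=|x_i^l-x_i^{l-1}|$. Let $c_i(x,\eta)$ be the expected squared jump when row $i$ is selected at $(x,\eta)$. Property 3 gives $\mathbb E[c_i\mid x_{<i}]\le8s^2$.

The conditional mean of $\delta_i^l$ given the past is at most $w_i\sqrt{c_i}/L$. By Minkowski's inequality, the sum over $l$ of these conditional means has second moment at most $8s^2\mathbb Ew_i^2$. The remaining martingale has second moment at most $L\,\mathbb E(\delta_i^1)^2\le8s^2\mathbb Ew_i$.

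Since $F$ is 1-Lipschitz, for every $0\le j\le L$,

$$
\mathbb E|F^L-F^j|^2\le\sum_i\mathbb E\Big(\sum_{l=1}^L\delta_i^l\Big)^2\le16s^2\sum_i\mathbb E(w_i^2+w_i)\le32Ns^2 .\tag{5}
$$

*Step 4: Summation by parts.* Define

$$
\xi^l=\eta^0+\sum_{j\le l}\varepsilon^j=\eta^l+\sum_{j\le l}m^j .
$$

By property 2, $\varepsilon^j$ has mean zero given the first $j-1$ steps and $x^j$. Thus $\mathbb E|\xi^L|^2\le n+N/2$, and $\varepsilon^j$ is orthogonal to $F^l-F^{l-1}$ whenever $j\ge l$. Using (3),

$$
\mathbb E\langle\xi^L,F^L-F^0\rangle
=\sum_l\mathbb E\langle\xi^{l-1},F^l-F^{l-1}\rangle
=\frac{\sqrt{NV}}{2\sqrt\pi}+\sum_j\mathbb E\langle m^j,F^L-F^j\rangle .
$$

Given $(x^j,\eta^j)$, the future is independent of $m^j$. We may therefore replace $m^j$ by $\bar m^j$ in the last sum. Cauchy–Schwarz, (4), and (5) yield

$$
\frac{\sqrt{NV}}{2\sqrt\pi}\le\sqrt{32N}\,s\,\Big(\sqrt{n+N/2}+\sqrt{N/\pi}\Big).
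$$

Hence $V\le128s^2\{2\pi n+(\pi+2)N\}$. Together with (2), this proves the theorem. $\square$

**Proof of Corollary 2.** The case $\rho=0$ is trivial. Otherwise, we restrict $f$ to a net and extend it, as Ozawa and Shioya (2015, Lemma 3.2) do for scalar functions.

On a maximal $\rho$-separated subset of $(\mathbb R^{N\times P},\|\cdot\|)$, the map $f$ is $H\rho^{\beta-1}$-Lipschitz. Kirszbraun's (1934) theorem extends a Lipschitz map from a subset of one Euclidean space into another without increasing its constant. The resulting extension $G$ satisfies $\|f-G\|\le2H\rho^\beta$ everywhere.

Theorem 1 with $n=N$, after rescaling the norms, gives

$$
\mathbb E\|G(z+E)-\mathbb EG(z+E)\|^2\le1610\,(H\rho^{\beta-1})^2\rho^2 .
$$

The claim follows because $2+\sqrt{1610}<43$. $\square$

## Appendix B. Proof of Theorem 3

We use the matrix Chernoff inequality (Tropp, 2012, Section 5). For independent positive semidefinite $P\times P$ matrices $Y_i$ with norms at most $b$ and $\|\sum\mathbb EY_i\|_{\rm op}\le a$, it states that

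$$
\mathbb P\Big(\Big\|\sum Y_i\Big\|_{\rm op}\ge x\Big)\le P(ea/x)^{x/b},\qquad x\ge ea .
$$

Apply it to the outer products of the rows, with $b=P$, $a=NP\rho^2$, and $x=6NP\bar\rho^2$. Then

$$
\mathbb P(E\notin\mathcal G)\le T^{-4},\qquad\mathcal G=\{E:\|E\|_{\rm op}^2\le6NP\bar\rho^2\}.\tag{6}
$$

For $z\in\mathcal M$, the matrix $\hat Z(z+E)-z$ has rank at most $2r$ and operator norm at most $2\|E\|_{\rm op}$. Hence

$$
\|\hat Z(z+E)-z\|\le7\sqrt r\,\bar\rho\le h\qquad\text{for }E\in\mathcal G.\tag{7}
$$

The loss never exceeds 4, so assume $h\le1$. Partition $\mathcal M$ into the Voronoi cells of a maximal $h$-separated set. There are $M\le Ch^{-d}$ cells, each of diameter at most $2h$.

Let $p_j$ be the average probability that $Z_t$ lies in cell $j$. Let $p_j^+$ be the sum of these probabilities over cells whose centers are within $8h$ of its center. By Assumption 1(i), each cell has at most $C$ such neighbors, so $\sum_jp_j^+\le C$.

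Fix $X=z+E$, with $E\in\mathcal G$ and $z$ in a cell $j$ with $p_j>0$. Write $S=S(X)$ and $\bar n=\mathbb E\#S$. By (7), a date with $E_t\in\mathcal G$ belongs to $S$ if $Z_t$ is in cell $j$, and only if $\|Z_t-z\|\le6h$. In particular, $\bar n\ge Tp_j/2$.

The covariance of the indicators of $t\in S$ and $t'\in S$ is bounded both by $\mathbb P(t\in S)$ and by the mixing coefficient at lag $|t-t'|$. Splitting the lags at $C\log T$ gives $\operatorname{Var}(\#S)\le C(\bar n\log T+1)$. By Chebyshev's inequality,

$$
\mathbb P(\#S<\bar n/2)\le C\log T/\bar n,
$$

where the case $\bar n<1$ is trivial.

Now work on the event that $\#S\ge\bar n/2$ and every $E_t$ lies in $\mathcal G$. Decompose

$$
y_t-\bar f(z)=\{\bar f(Z_t)-\bar f(z)\}+\Delta_t+\nu_t,\qquad\Delta_t=f(X_t)-\bar f(Z_t).
$$

We bound the average of each term over $S$.

- The first has norm at most $H(6h)^\beta$, because $\bar f$ inherits the Hölder bound.
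- The second has squared norm at most $4(Tp_j)^{-1}\sum_t\mathbf 1\{\|Z_t-z\|\le6h\}\|\Delta_t\|^2$. By Corollary 2, this has expectation at most $CH^2\rho^{2\beta}p_j^+/p_j$.
- The sum $\sum_t\mathbf 1\{t\in S\}\nu_t$ is a martingale with expected squared norm at most $C_0\bar n$. The third average therefore contributes at most $4C_0/\bar n$.

The projection in S3 cannot increase the distance to $\bar f(z)$. Including the exceptional events,

$$
\mathbb E\|\hat f(X)-\bar f(z)\|^2\le C\Big\{H^2h^{2\beta}+H^2\rho^{2\beta}\frac{p_j^+}{p_j}+\frac{\log T}{Tp_j}\Big\}.
$$

Integrate over $X\sim\bar Q_T$. Use (6) for $E\notin\mathcal G$, and Corollary 2 to replace $\bar f(z)$ by $f(X)$. The risk is at most

$$
C\{H^2h^{2\beta}+H^2\rho^{2\beta}+h^{-d}\log T/T\}\le CH^2h^{2\beta}.\qquad\square
$$

## Appendix C. Proofs of Theorems 4 and 5

In both proofs, the pairs $(Z_t,E_t)$ are independent and identically distributed over time. We take $B\equiv\mathbf 1$ and independent standard normal $\zeta_t$ and $u_t$. Assumption 3 then holds.

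**Proof of Theorem 4.** Fix $Z_t\equiv z_0\in\mathcal M$ and $\lambda\equiv0$. Put $k=\lfloor A\rfloor+1$ and $\theta=\min\{1,H\rho^\beta\}$.

*Step 1: Many orthogonal features.* By the Arzelà–Ascoli theorem, some centered 1-Lipschitz function $\phi$ has variance $s^2$ under $\mu$. With $e_i$ denoting the rows of $X-z_0$, set

$$
W(X)=\frac{(\phi(e_1),\dots,\phi(e_N))}{s\sqrt N},\qquad\text{so that}\qquad|W(X)-W(X')|\le\frac{\|X-X'\|}{\rho}.
$$

Under $\bar Q_T$, the coordinates of $W$ are independent and centered, with variance $1/N$. Since $|\phi|\le2\sqrt P$ on the support of $\mu$, we have $W_i^2\le4/(N\rho^2)\le4$.

The inequality $e^x\le1+2x$ on $[0,1]$ now gives $\mathbb Ee^{|W|^2/4}\le e^{1/2}$. We can therefore choose $R\ge1$, depending only on $k$, such that

$$
\mathbb E\big[|W|^{2k}\mathbf 1\{|W|>R\}\big]\le\frac1{4\,k!}.
$$

Let $\Psi(w)$ list the $\binom Nk$ products of $k$ distinct coordinates of $w$. Then $|\Psi(w)|\le|w|^k$ and $\mathbb E\Psi(W)\Psi(W)^\top=N^{-k}I$.

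Put $\Phi(X)=\Psi(\Pi W(X))$, where $\Pi$ projects onto the Euclidean ball of radius $R$. For every orthogonal projection $U$ of rank at most $T$,

$$
\int|(I-U)\Phi|^2\,d\bar Q_T\ge\frac{\binom Nk-T}{N^k}-\frac1{4\,k!}\ge\frac1{4\,k!},\tag{8}
$$

once $N\ge N_A$. The last inequality uses $T\le N^A$ and $k>A$.

*Step 2: A random mispricing function.* Let $\Gamma$ be an $N\times\binom Nk$ matrix of independent standard normals. Consider the multilinear form

$$
\mathcal L(u,w^1,\dots,w^k)=\sum_j\sum_{i_1<\dots<i_k}\Gamma_{j,(i_1,\dots,i_k)}\,u_j\,w^1_{i_1}\cdots w^k_{i_k}.
$$

At unit vectors it is normal with variance at most one. The unit sphere has a $1/(2k+2)$-net of size at most $(4k+5)^N$. The norm of $\mathcal L$ is at most twice its maximum absolute value on the $(k+1)$-fold product of this net. A union bound shows that the norm is at most $C_k\sqrt N$ on an event $\mathcal E$ of probability at least $1-e^{-N}$.

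On $\mathcal E$, changing one argument at a time gives, for $|w|,|w'|\le R$,

$$
\|\Gamma\Psi(w)\|\le C_kR^k,\qquad\|\Gamma\Psi(w)-\Gamma\Psi(w')\|\le kC_kR^{k-1}|w-w'|.
$$

With $J=I-\mathbf 1\mathbf 1^\top/N$ and $c_1=(2kC_kR^k)^{-1}$, define

$$
g_\Gamma(X)=c_1\theta\,J\Gamma\Phi(X).
$$

This function is orthogonal to the loadings. On $\mathcal E$, it satisfies $\|g_\Gamma\|\le\theta/2$ and

$$
\|g_\Gamma(X)-g_\Gamma(X')\|\le\theta\min\{1,\|X-X'\|/\rho\}\le H\|X-X'\|^\beta .
$$

Thus $g_\alpha=g_\Gamma$ defines an economy in $\mathcal P$ whenever $\Gamma\in\mathcal E$.

*Step 3: Bayes risk.* Draw $\Gamma$ from its unrestricted Gaussian law. Given the states, let $U$ project onto the span of $\Phi(X_1),\dots,\Phi(X_T)$. The returns depend on $\Gamma$ only through $\Gamma U$. Given the states, $\Gamma(I-U)$ is therefore centered and independent of the returns. By (8), every estimator has

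$$
\mathbb E\,\ell(\hat g,g_\Gamma)\ge c_1^2\theta^2\,\frac{N-1}N\cdot\frac1{4\,k!}\ge\frac{c_1^2\theta^2}{8\,k!}.
$$

We may project the values of $\hat g$ onto $\{\|y\|\le\theta\}$, since this cannot increase its loss on $\mathcal E$. As $|\Phi|\le R^k$, the projected estimator has $\mathbb E\ell^2\le C_k'\theta^4$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $(C_k')^{1/2}\theta^2e^{-N/2}$ to its Bayes risk.

For large $N$, some $\Gamma\in\mathcal E$ therefore gives risk at least $c_1^2\theta^2/(16\,k!)$. $\square$

**Proof of Theorem 5.** Here $\bar\rho\le\sqrt2\rho$, so Theorem 3 gives the upper bound. If $h_T<14\sqrt r\,\bar\rho$, Theorem 4 gives the lower bound. Otherwise, we adapt the classical bump construction (Stone, 1982) to the perturbed states.

Put $h=h_T$. Choose an $h$-separated set $z_1,\dots,z_M$ in $\mathcal M$ with $M\ge h^{-d}/C_0$, and let $Z_t$ be uniform on it. The Frobenius norm dominates the operator norm, and $z_j-z_l$ has rank at most $2r$. Hence, for $j\ne l$ and $E,E'\in\mathcal G$,

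$$
\|z_j+E-z_l-E'\|\ge\frac h{\sqrt{2r}}-2\sqrt6\,\bar\rho\ge2h',\qquad h'=\frac h{\sqrt{32r}}.
$$

The functions $b_j(X)=(1-\operatorname{dist}(X,z_j+\mathcal G)/h')_+$ are therefore positive on disjoint sets. For $\omega\in\{0,1\}^M$, set

$$
g_\alpha=0,\qquad\lambda_\omega=a\sum_j\omega_jb_j,\qquad a=\frac{\min\{1,Hh^\beta\}}{\sqrt{32r}}.
$$

The sum takes values in $[0,1]$ and is $1/h'$-Lipschitz, so Assumption 2 holds.

We have $b_j(X_t)>0$ only if $Z_t=z_j$ or $E_t\notin\mathcal G$. Also, $\mathbf 1^\top(I+\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1\le1$. By (6), changing one coordinate of $\omega$ gives Kullback–Leibler divergence at most

$$
\tfrac12a^2T(M^{-1}+T^{-4})\le C_0 .
$$

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator of $\omega$ makes at least $Me^{-C_0}/4$ errors in expectation for some $\omega$.

Given $\hat f$, estimate $\omega_j$ by whichever of $0$ and $a\mathbf 1$ is closer to $\hat f$ in $L^2(\bar Q_T)$ on $z_j+\mathcal G$. This set has probability at least $1/(2M)$, so each error costs at least $a^2/(8M)$. Thus $\mathfrak R\ge c\min\{1,H^2h_T^{2\beta}\}$, which suffices because $h_T\ge\rho$. $\square$

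## Appendix D. Proof of Corollary 6

Linear functions give $s(\mu)^2\ge1$ in every case, so $N\rho^2\ge\log(PT)$.

In (a) and (d), the sphere of radius $\sqrt P$ in $\mathbb R^q$ has Poincaré constant $P/(q-1)$, and a coordinate has variance $P/q$. Take $q=P$ for (a).

In (c), the $2P$ points are at mutual distances at least $\sqrt{2P}$. Assigning $\sqrt{P/2}$ to half of them and $-\sqrt{P/2}$ to the rest gives $P/2\le s(\mu)^2\le P$.

In (b), we have $|x-x'|=2\sqrt{d_H(x,x')}$, where $d_H$ is Hamming distance. With $\Sigma=\sum_jx_j$, the function $\operatorname{sign}(\Sigma)\sqrt{|\Sigma|}$ is 1-Lipschitz on the cube. Its variance is $\mathbb E|\Sigma|\ge\sqrt{P/3}$.

Conversely, let $\phi$ be 1-Lipschitz, put $b=P^{1/4}$, and define $\psi(x)=\min_{x'}\{\phi(x')+d_H(x,x')/b\}$. Since $2\sqrt{d_H}\le b+d_H/b$, we have $\phi-b\le\psi\le\phi$. The Efron–Stein inequality gives $\operatorname{Var}\psi\le P/(4b^2)$. Hence

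$$
\operatorname{Var}\phi\le\Big(\frac b2+\frac{\sqrt P}{2b}\Big)^2=\sqrt P .
$$

This order of fluctuation on the Euclidean cube goes back to Gromov (1999). $\square$
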